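# The Complexity of Adaptive Probing for Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskara, Gollapudi, Kollias and Munagala model route selection with learned hints as a probing problem on $n$ parallel edges with independent lengths. A policy probes edges until the chance that an unprobed edge beats the best probed one by $\epsilon$ or more is at most $\delta$. They approximate the minimum expected number of probes within a polylogarithmic factor, while relaxing $\delta$ by a constant factor. We determine the complexity of this problem for explicitly given discrete distributions and every fixed $\epsilon\ge 0$ and $0\le\delta<1$. It is solvable in polynomial time if $\epsilon=\delta=0$. In every other case it is PSPACE-complete, and has no FPTAS unless P = NP. For $\epsilon>0$, matching the optimum stays PSPACE-hard even if the policy may raise $\delta$ to any constant below one. When both parameters are positive, there is no EPTAS unless FPT = W[1].

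## 1 Introduction

A routing engine usually has predictions for the travel times of several candidate routes. It can check any one of them against live traffic data, but every check delays the answer. Bhaskara et al. [2020] asked how few checks suffice to be confident that a nearly shortest route has been found. They analyzed a greedy policy for the simplest network, in which the routes are parallel edges with independent lengths.

Their work contains no hardness result for this model, so it leaves open whether approximation is needed at all. There are reasons to hope that it is not. All probes cost the same, and the only thing a policy must remember about the lengths it has seen is their minimum. The closely related Pandora's problem is solved exactly by an index rule [Weitzman, 1979].

In this paper, we show that the problem is PSPACE-complete as soon as any error is tolerated, either in the length or in the probability of success.

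### 1.1 Model and Results

The input lists the distribution of each edge length, conditioned on the hints. The parameter $\epsilon\ge0$ is the tolerance on length, and $\delta<1$ bounds the failure probability whenever the policy stops. Both are fixed constants. Section 2 gives formal statements.

**Exact Optimization.** The problem is easy when $\epsilon=\delta=0$ and PSPACE-complete otherwise. In the hard cases, even the first probe of an optimal policy is PSPACE-hard to find. Unless NP = PSPACE, optimal policies therefore have no short description whose cost can be evaluated efficiently. We are not aware of an earlier hardness result for any choice of the parameters.

**Relaxing the Failure Probability.** The greedy policy may fail a constant factor more often than the optimum it competes with. For $\epsilon>0$, no such allowance lets an efficient policy match the optimum, unless P = PSPACE. For example, we may let the policy fail with probability $0.99$ and compare it with the best policy that never fails.

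**Approximation Schemes.** The PSPACE-hardness gaps are exponentially small. We also obtain inverse-polynomial gaps, which exclude a fully polynomial approximation scheme whenever $(\epsilon,\delta)\neq(0,0)$, unless P = NP. If both parameters are positive, we exclude a $(1+\gamma)$-approximation in time $f(\gamma)\cdot\mathrm{poly}$ for any computable $f$, unless FPT = W[1]. These two statements do not allow $\delta$ to be relaxed.

**Techniques.** The problem has no budget, precedence constraints or varying costs with which to make a policy play a game in order. Our main tool is a family of non-identical distributions on which *all* policies that probe only relevant edges have exactly the same expected cost. Small perturbations of this family then dictate the order of the probes. The case $\epsilon=0$ needs a second construction, which hides the game in the stopping condition.

### 1.2 Related Work

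**Stochastic Probing.** The analysis of Bhaskara et al. [2020] rests on adaptive submodularity [Golovin and Krause, 2011]. For $\delta=0$, Al-Thani and Nagarajan [2025] give a 4-approximation and call the problem *stochastic minimum query*. Our lower bounds for $\delta=0$ apply to that problem too. The easy case $\epsilon=\delta=0$ goes back to Kahan [1991]. Chaplick et al. [2020] give evidence, but no proof, that identifying the exact minimizer without learning its value is hard. We do not address that variant.

Minimizing the expected value found within a probe budget is a different objective [Wang et al., 2022], whose non-adaptive version is NP-hard [Eppstein and Lueker, 2002]. Several maximization problems of this kind admit an EPTAS [Segev and Singla, 2021].

**Hardness of Adaptive Policies.** Choosing the best order in optimal stopping is NP-hard [Agrawal et al., 2020]. Pandora's problem with nonobligatory inspection is NP-hard but lies in NP [Fu et al., 2023]. Letting chance play the universal quantifiers is an idea of Papadimitriou [1985]. PSPACE-hardness is known for variants of stochastic knapsack [Dean et al., 2004] and for online stochastic matching [Papadimitriou et al., 2021].

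**Stochastic Shortest Paths.** The stochastic Canadian Traveler Problem is PSPACE-complete [Fried et al., 2013]. There the graph controls the order in which information is revealed. Here any edge can be probed at any time.

## 2 Stochastic Probing Model

The edges are $[n]=\{1,\dots,n\}$. Their lengths $X_1,\dots,X_n$ are independent, and each is given as a finite list of rational values and probabilities. Let $S$ be the set of probed edges and $L$ the smallest length seen, with $L=\infty$ initially. Define

$$\mathrm{risk}(S,L)=\Pr\Big[\min_{j\notin S}X_j\le L-\epsilon\Big].$$

As in Bhaskara et al. [2020], a policy *succeeds with parameters* $(\epsilon,\delta)$ if it stops only when the risk is at most $\delta$. Its *cost* is its expected number of probes, and $\mathrm{OPT}=\mathrm{OPT}(\epsilon,\delta)$ is the least cost of such a policy. We may assume that policies are deterministic and stop as soon as they are allowed to.

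**Objective.** For fixed rationals $\epsilon\ge0$ and $0\le\delta<1$, the problem $\mathrm{PROBE}(\epsilon,\delta)$ asks whether $\mathrm{OPT}\le B$ for a given instance and rational $B$. Our results are the following.

**Theorem 2.1.** *$\mathrm{PROBE}(0,0)$ is in P. For every other pair $(\epsilon,\delta)$, the problem is PSPACE-complete, and finding the first probe of an optimal policy is PSPACE-hard.*

**Theorem 2.2.** *Fix $\epsilon>0$ and $0\le\delta\le\delta'<1$. Unless P = PSPACE, no deterministic polynomial-time policy succeeds with parameters $(\epsilon,\delta')$ and has cost at most $\mathrm{OPT}(\epsilon,\delta)$ on every instance.*

**Theorem 2.3.** *If $(\epsilon,\delta)\ne(0,0)$, there is no FPTAS for $\mathrm{OPT}$ unless P = NP. If $\epsilon>0$ and $\delta>0$, there is no EPTAS for $\mathrm{OPT}$ unless FPT = W[1].*

**Background.** We reduce from three problems.

- Deciding a quantified formula $Q_1x_1\cdots Q_vx_v\,(C_1\wedge\dots\wedge C_m)$ with three literals per clause is PSPACE-complete [Stockmeyer and Meyer, 1973]. The formula is true exactly when the existential player has a winning strategy. We assume that $x_1$ is existential.
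- Ordering the vertices of a digraph to maximize the number of forward arcs is NP-hard [Karp, 1972].
- Deciding whether some $k$ of $N$ given integers sum to zero is W[1]-hard with parameter $k$ [Downey and Fellows, 1995].

Section 3 proves PSPACE-hardness for $\epsilon>0$, and Section 4 proves it for $\delta>0$. Appendix A completes the three theorems.

## 3 Positive Length Tolerance

Fix $\epsilon>0$, $\delta'<1$ and a rational $\theta$ with $0<\theta<1-\delta'$. The construction works for all $\delta\in[0,\delta']$ at once.

**Level Instances.** Each edge $j$ draws an independent *level* $\lambda_j\in\{0,\dots,n\}$ and has length

$$X_j=\begin{cases}\epsilon j/n & \text{if }\lambda_j=0,\\ \epsilon+\epsilon(\lambda_j+\tfrac12)/n&\text{otherwise.}\end{cases}$$

The instance is specified by the numbers $q_{ji}=\Pr[\lambda_j\ge i]$ for $i,j\in[n]$. We require $q_{j1}\le\theta$.

Let $\Lambda$ be the least level seen so far, with $\Lambda=n$ initially. The edges in $R=[\Lambda]\setminus S$ are *pending*. A policy is *focused* if it probes only pending edges.

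**Claim 1.** *For every $\delta\in[0,\delta']$, a policy may stop exactly when $R=\emptyset$.*

*Proof.* Before the first probe the risk is 1. If $\Lambda=0$, then $L-\epsilon\le0$ and the risk is 0. Otherwise $L-\epsilon=\epsilon(\Lambda+\frac12)/n$, so $X_j\le L-\epsilon$ exactly when $\lambda_j=0$ and $j\le\Lambda$. The risk is thus 0 if $R=\emptyset$, and at least $1-\theta>\delta'$ otherwise. $\square$

### 3.1 Instances on Which Every Order Is Optimal

Given $\theta\ge\sigma_1\ge\dots\ge\sigma_n>0$, the *flat instance* has $q_{ji}=\sigma_{\min(i,j)}$.

**Example 1.** *Let $n=3$. Probing in increasing order costs $1+\sigma_1+\sigma_1\sigma_2$. Starting with edge 3 leaves $R=\{1\}$ with probability $\sigma_1-\sigma_2$ and $R=\{1,2\}$ with probability $\sigma_2$. This costs $1+(\sigma_1-\sigma_2)+\sigma_2(1+\sigma_1)$, which is the same.*

To generalize the example, define

$$w_i(R)=\prod_{k\in R,\;k<i}\sigma_k,\qquad V(R)=\sum_{i\in R}w_i(R).$$

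The next lemma is a telescoping identity in the style of the performance difference lemma [Kakade and Langford, 2002]. With $\eta=0$, it shows that every focused policy costs $V([n])$ on the flat instance.

**Lemma 3.1.** *Consider a level instance with $q_{ji}=\sigma_{\min(i,j)}-\eta c_{ji}$, where $c_{ji}=0$ for $i\ge j$. From any state with pending set $R_0$, the remaining cost of any policy is*

$$V(R_0)+\mathbb E\sum_{(j,R)}\Big(\mathbf 1[j\notin R]\prod_{k\in R}\sigma_k-\eta\sum_{i\in R}c_{ji}w_i(R)\Big).\tag{1}$$

*The sum runs over the probes $j$, and $R$ is the pending set just before the probe.*

*Proof.* Probing $j$ turns $R$ into $R'=(R\setminus\{j\})\cap[\lambda_j]$. Hence

$$\mathbb E\,V(R')=\sum_{i\in R\setminus\{j\}}q_{ji}\,w_i(R\setminus\{j\}).$$

If $j\notin R$, then $j$ exceeds every element of $R$. If $j\in R$ and $i>j$, then $\sigma_jw_i(R\setminus\{j\})=w_i(R)$. In both cases,

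$$\mathbb E\,V(R')=\sum_{i\in R,\,i<j}\sigma_iw_i(R)+\sum_{i\in R,\,i>j}w_i(R)-\eta\sum_{i\in R}c_{ji}w_i(R).$$

The smallest element of $R$ has weight 1. The product $\sigma_iw_i(R)$ is the weight of the next element of $R$, or $\prod_{k\in R}\sigma_k$ if $i$ is the largest. So the first two sums total $V(R)-1+\mathbf 1[j\notin R]\prod_{k\in R}\sigma_k$. Summing over the probes and using $V(\emptyset)=0$ gives (1). $\square$

### 3.2 Breaking the Ties

Run a focused policy $\pi$ on the flat instance. For $i<j$, let

$$\omega_{ji}(\pi)=\mathbb E\big[\mathbf 1[j\text{ is probed while }i\text{ is pending}]\cdot w_i(R)\big],$$

where $R$ is the pending set just before $j$ is probed. We can turn any linear combination of these quantities into the objective.

**Lemma 3.2.** *Let $|c_{ji}|\le1$, with $c_{ji}=0$ for $i\ge j$. Let $\xi>0$ satisfy $(n+1)\xi<\sigma_n$ and $n^2\xi<(\sigma_n-n\xi)^n$. Put $\sigma'_i=\sigma_i-i\xi$, and define $w'$ and $V'$ from $\sigma'$. Then*

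$$q_{ji}=\sigma'_{\min(i,j)}-\tfrac{\xi}{2}c_{ji}$$

*is a level instance whose optimal policies are focused, apart from histories of probability zero. Every focused policy $\pi$ costs*

$$V'([n])-\frac\xi2\Big(\sum_{i<j}c_{ji}\,\omega_{ji}(\pi)+\mathrm{err}(\pi)\Big),\qquad|\mathrm{err}(\pi)|\le5n^5\xi .$$

*Proof.* Consecutive terms of $\sigma'$ differ by at least $\xi$, so $q_{ji}$ is non-increasing in $i$. Its values lie in $(0,\theta]$. Thus it defines a level instance.

Apply Lemma 3.1 to $\sigma'$ with $\eta=\xi/2$. Along any run, the terms $c_{ji}w'_i(R)$ total at most $n^2$ in absolute value. From any state, a focused policy therefore costs at most $V'(R)+n^2\xi/2$. A policy that next probes a non-pending edge costs at least $V'(R)+(\sigma'_n)^n-n^2\xi/2$, which is larger.

It remains to bound the error. Replacing $w'$ by $w$ changes each term by at most $n^2\xi$, and the total by at most $n^4\xi$. Each $q_{ji}$ is within $2n\xi$ of its flat value, so the levels in the two instances can be coupled to agree with probability at least $1-2n^3\xi$. This contributes at most $2n^2\cdot2n^3\xi$. $\square$

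**Corollary 3.3.** *Suppose we are given a rational sequence $\sigma$, rational linear combinations $\Phi_1,\dots,\Phi_K$ of the $\omega_{ji}$, and rational targets $\phi_1,\dots,\phi_K$. In polynomial time we can construct a level instance and a number $B$ such that $\mathrm{OPT}\le B$ exactly when some focused policy has $(\Phi_1,\dots,\Phi_K)\ge(\phi_1,\dots,\phi_K)$ lexicographically. Optimal policies maximize this vector lexicographically.*

*Proof.* If $d$ is a common denominator of the $\sigma_i$, each $\omega_{ji}(\pi)$ is a multiple of $d^{-2n}$ in $[0,1]$. Scale the objectives and targets so that all their values are integers of absolute value below $M/2$, where $M$ has polynomially many bits. Let $\Phi=\sum_kM^{K-k}\Phi_k$ and $\phi=\sum_kM^{K-k}\phi_k$. Comparing these integers is the same as comparing the vectors lexicographically.

Let $C\ge1$ bound the absolute values of the coefficients of $\Phi$. Apply Lemma 3.2 to $\Phi/C$, with $\xi$ small enough that also $5n^5\xi<1/(2C)$. Polynomially many bits suffice. Take $B=V'([n])-\frac{\xi}{2C}(\phi-\frac12)$. $\square$

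### 3.3 The Reduction

**Low and High Edges.** For an index $z$ chosen below, call the edges $i\le z$ *low* and the others *high*. Set $\sigma_i=\theta$ for low edges and $\sigma_i=\theta2^{z-i}$ for high edges.

From now on we condition every level in the flat instance on being nonzero. An *outcome* is a level vector of positive conditional probability. In every outcome, low edges have level $n$ and high edges have level at least $z$. So probing a low edge reveals nothing, and a low edge stays pending until it is probed.

For a low edge $i$ and any $j>i$, define

$$Z(j,i)=\begin{cases}\theta^{\,\#\{k>i\;:\;k\text{ is probed before }j\}}&\text{if $j$ is probed before $i$,}\\0&\text{otherwise.}\end{cases}$$

A history with probed set $S$ and no zero level has probability $\theta^{|S|}$ times its conditional probability. After it, $w_i(R)=\theta^{i-1-|S\cap[i-1]|}$. Therefore

$$\omega_{ji}=\theta^{i-1}\,\mathbb E\,Z(j,i),$$

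and Corollary 3.3 accepts the expectations of linear combinations of the $Z(j,i)$ as objectives.

**The Edges.** Given a quantified formula, create a *round* for each variable, in order, followed by a round for each clause. A variable round has $d_r=2$ *options*, namely its two literals. A clause round has $d_r=3$ options, namely the literals of the clause. Option $o$ of round $r$ has two edges, an *anchor* $a_{r,o}$ and a *selector* $p_{r,o}$. A universal round also has a *coin* edge $e_r$.

Number the edges in the following increasing order.

1. A base edge, numbered 1.
2. For $r=1,\dots,v+m$, the *block* of round $r$. It consists of $a_{r,1},\dots,a_{r,d_r}$ followed by the selectors. For a universal round, $p_{r,1}$ is left out.
3. A final low edge $z$.
4. For the universal rounds in *decreasing* order of $r$, the edge $p_{r,1}$ followed by $e_r$.

To *play option $o$* is to probe the anchors of the other options in its round and then $p_{r,o}$. We use two kinds of precedence rules.

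- **(P1)** A selector may be probed only after the anchors of the other options in its round.
- **(P2)** The selector of a literal $\ell$ in a clause round may be probed only after the anchor of $\bar\ell$ in its variable round.

Playing $\ell$ in its variable round probes the anchor that (P2) requires. Each rule asks that a low edge $i$ precede some $j>i$, and it is obeyed exactly when $Z(j,i)=0$.

**The Objectives.** In decreasing priority, we maximize the expectations of the following variables.

1. The sum of $-Z(j,i)$ over all precedence rules.
2. For $r=1,\dots,v+m$ in turn:
   - if $r$ is not universal, $\sum_o\theta^{\,o-d_r}Z(p_{r,o},a_{r,o})$;
   - if $r$ is universal, first $Z(e_r,a_{r,1})$, then $Z(p_{r,1},a_{r,1})$, then $Z(p_{r,2},a_{r,2})$.
3. $Z(z,1)$.

Call a focused policy *regular* if, on every outcome, it obeys the rules and begins by going through the rounds in order as follows. In a round that is not universal, it plays some option. In a universal round, it first probes $e_r$ if that edge is pending. It then plays option 1 if $p_{r,1}$ is pending, and option 2 otherwise. During round $r$ it may also make *extra* probes, but only of edges below block $r$.

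Regular policies exist. Extra probes can always satisfy (P2), and the edges left after the last round can be probed in increasing order.

**Lemma 3.4.** *The focused policies that lexicographically maximize the objectives in items 1 and 2 are exactly the regular ones.*

*Proof.* Scanning the high edges from the top, call $j$ *live* if $\lambda_{j'}\ge j$ for every live $j'>j$. Let $h_r$ count the live edges that belong to rounds before $r$. These notions depend on the outcome but not on the policy.

We bound each objective on every outcome, assuming that the earlier objectives are maximized. Regular policies attain all the bounds, so a maximizer must attain each bound on every outcome.

The first objective is at most 0, with equality exactly when the rules are obeyed. Suppose that the policy obeys them and behaves regularly before round $r$. When round $r$ begins, the probed edges in or above block $r$ are exactly the $h_r$ live edges of the earlier rounds. Below, "next" ignores probes of edges below block $r$.

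Suppose that $r$ is not universal. At most one term of its objective is nonzero. Two nonzero terms, together with (P1), would give the cyclic probing order

$$p_{r,o}\prec a_{r,o}\prec p_{r,o'}\prec a_{r,o'}\prec p_{r,o}.$$

Among the edges above $a_{r,o}$, at least $h_r$ high edges and $d_r-o$ anchors precede $p_{r,o}$. The objective is thus at most $\theta^{h_r}$, with equality exactly when the policy next plays an option.

Now suppose that $r$ is universal. The coin $e_r$ is pending exactly when it is live. If it is not live, it is never probed and $Z(e_r,a_{r,1})=0$. If it is live, then $Z(e_r,a_{r,1})\le\theta^{h_r}$, with equality exactly when $e_r$ is probed next. After this step, $p_{r,1}$ is pending exactly when it is live.

- If $p_{r,1}$ is live, (P1) gives $Z(p_{r,1},a_{r,1})\le\theta^{h_{r+1}}$, with equality exactly when option 1 is played next. In that case $Z(p_{r,2},a_{r,2})=0$.
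- Otherwise $Z(p_{r,1},a_{r,1})=0$ and $Z(p_{r,2},a_{r,2})\le\theta^{h_{r+1}}$, with equality exactly when option 2 is played next.

This completes the induction. $\square$

Let $N$ be $\sum_rd_r$ plus the number of live coins. A regular policy makes $N$ probes in the rounds, not counting extra ones, and probes $z$ later. Hence $Z(z,1)\le\theta^N$, with equality exactly when it probes nothing else before $z$.

**Lemma 3.5.** *The formula is true if and only if some regular policy has $\mathbb E\,Z(z,1)=\mathbb E\,\theta^N$. The existential choices of any such policy give a winning strategy.*

*Proof.* Given a winning strategy, follow it in the existential rounds, treating the options played in the universal rounds as the opponent's moves. In each clause round, play a literal that was played in its variable round. Then probe $z$. No extra probe is needed.

Conversely, suppose that equality holds. Then no outcome has an extra probe. By (P2), the literals played in the variable rounds satisfy every clause.

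For each choice $y$ of options in the universal rounds, consider the following level vector. Every level is $n$, except that $\lambda_{e_r}=p_{r,1}-1$ when $y_r=2$. This is an outcome, because $\sigma$ is strictly decreasing from index $z$ onward. Every coin is live, and $p_{r,1}$ is live exactly when $y_r=1$. So the policy plays $y$ in the universal rounds.

When the policy finishes an existential round, it has probed no coin of a later round. Its choice therefore depends only on the earlier entries of $y$. These choices form a winning strategy. $\square$

As targets, take the expectations of the bounds in Lemma 3.4, followed by $\mathbb E\,\theta^N$. They can be computed exactly in polynomial time by dynamic programming. Scan the high edges from the top, keeping track of the least level of a live edge and the numbers of live coins and selectors. By Corollary 3.3 and the two lemmas, $\mathrm{OPT}\le B$ exactly when the formula is true. Thus $\mathrm{PROBE}(\epsilon,\delta)$ is PSPACE-hard for $\epsilon>0$.

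## 4 Positive Failure Probability

Now fix $0<\delta<1$ and any $\epsilon\ge0$. In this section the edges are almost identically distributed.

### 4.1 Tests in the Stopping Condition

Suppose first that all lengths have the same distribution $g$, and let $H(L)=\Pr_{X\sim g}[X\le L-\epsilon]$. After $t<n$ probes, a policy may stop exactly when

$$H(L)\le F_t:=1-(1-\delta)^{1/(n-t)}.$$

Put $\mu=\delta(1-\delta)/(2n^2)$. The mean value theorem and $-\ln(1-\delta)\ge\delta$ give $F_t-F_{t-1}\ge2\mu$ for $1\le t<n$.

Let $S_t$ be the set of the first $t$ probed edges, and let $L_t$ be their minimum length. For convenience we imagine that a policy keeps probing after it stops. Let $\tau$ be the first $t\ge1$ with $H(L_t)\le F_t$, or $n$ if there is none. Its distribution does not depend on the policy.

A support value $b_t$ with $H(b_t)=F_t$ is a *tie value* for time $t$. A *test* for time $t$ is an inequality $\sum_{j\in S_t}\alpha_{tj}\ge\alpha_t$ with integer coefficients. Given a test for each tie value, the *loss* of a policy is

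$$\sum_t\Pr[L_t=b_t\text{ and }S_t\text{ fails its test}],$$

computed with all lengths drawn from $g$.

**Lemma 4.1.** *Suppose that $g$ has $K$ rational support values, and that its masses are at least $\beta$ and computable to any number of bits in polynomial time. Suppose that each time $1\le t<n$ has at most one tie value, and that all other support values $L$ satisfy $|H(L)-F_t|\ge\beta$. Given tests and $\kappa>0$, we can construct a rational instance on which every policy has cost within $\kappa$ of $\mathbb E\,\tau+\mathrm{loss}$. The time needed is polynomial in the input size and $\log(1/(\beta\kappa))$.*

*Proof.* For each tie value, let $\bar\alpha_t=(\sum_j\alpha_{tj}-\alpha_t+\frac12)/(n-t)$ and set

$$\Pr[X_j>b_t-\epsilon]=(1-F_t)\exp\big(\xi(\bar\alpha_t-\alpha_{tj})\big).$$

Keep the support and the other tail probabilities of $g$. Different times modify different tail probabilities, since the $F_t$ are distinct. For $|S|=t$,

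$$1-\mathrm{risk}(S,b_t)=(1-\delta)\exp\Big(\xi\Big(\sum_{j\in S}\alpha_{tj}-\alpha_t+\tfrac12\Big)\Big).$$

So stopping at $(S,b_t)$ is allowed exactly when $S$ passes the test. The exponent has absolute value at least $\xi/2$. We may therefore round all tail probabilities to rationals, with relative error at most $\xi/(8n)$, without changing this conclusion.

Choose $\xi>0$ so that no tail probability moves by more than $\zeta=\min\{\beta/4,\kappa/(n^2K)\}$. The masses stay positive. For a value $L$ that is not the tie value for $t$, every $\Pr[X_j\le L-\epsilon]$ stays on the same side of $F_t$, so the stopping condition is unchanged.

A policy thus stops at time $\tau$, unless it meets a tie value and fails the test. In that case it stops at time $\tau+1$. Note that $L_t=b_t$ implies $\tau=t$. Finally, the observations can be coupled with independent draws from $g$ except with probability $nK\zeta$. This changes the cost by at most $n^2K\zeta\le\kappa$. $\square$

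### 4.2 The Reduction

Take a formula with $v$ variables, $u$ of them universal, and $m\ge1$ clauses. Let

$$T=v+m+2u,\qquad n=2T,\qquad\nu=\mu/(2n).$$

There is one edge for each literal, and the remaining edges are fillers. The tests are as follows.

- **Variables.** At time $i\le v$, the set must contain $x_i$ or $\bar x_i$.
- **Clauses.** At time $v+c$, the set must not contain the negations of all the literals of $C_c$.
- **Signals.** Each literal $\ell$ of a universal variable has its own time $t(\ell)\in(v+m,T]$, with later variables receiving earlier times. At time $t(\ell)$, the set must not contain $\bar\ell$.

The support of $g$ is $a_1<b_1<\dots<a_T<b_T<\top$, with consecutive values more than $\epsilon$ apart. Give $b_t$ mass $\nu$ if $t$ is a signal time, and mass $\mu$ otherwise. Choose the masses of the $a_t$ so that $H(b_t)=F_t$, and give the rest to $\top$.

Let $\mu_t$ denote the mass of $b_t$. The other values of $H$ are $1$ and the numbers $F_t-\mu_t$ if $\epsilon=0$. They are $0$ and the numbers $F_t+\mu_t$ if $\epsilon>0$. Since $F_t-F_{t-1}\ge2\mu$, Lemma 4.1 applies with $\beta=\nu$.

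We have $(1-F_T)^T=1-\delta$ and $\Pr[X=\top]\ge1-F_T-\mu$. It follows that

$$\Pr[X\ge b_t]^T\ge1-\delta\quad(t\le T),\qquad\Pr[X=\top]^v\ge(1-\delta)/2.\tag{2}$$

For a literal $\ell$ of a universal variable $x_i$, let $P_\ell$ be the probability that $L_{t(\ell)}=b_{t(\ell)}$, given the first $i-1$ observations. By (2) and a union bound,

$$P_\ell\ge1-\delta\ \text{ if }L_{i-1}=b_{t(\ell)},\qquad P_\ell\le n\nu=\mu/2\ \text{ otherwise.}$$

Put $M_i=\min(P_{x_i},P_{\bar x_i})\le\mu/2$ for universal variables, and $M_i=0$ for existential ones. Define

$$\Theta=\sum_i\mathbb E\,M_i,\qquad\Gamma=\nu^u\mu(1-\delta)^2/4 .$$

Neither quantity depends on the policy.

**Lemma 4.2.** *If the formula is true, some policy has loss $\Theta$. Any policy with loss below $\Theta+\Gamma$ yields a winning strategy whose first move is the policy's first probe.*

*Proof.* Suppose that the formula is true. At step $i\le v$, probe a literal $\ell$ of $x_i$. Choose it so that $P_{\bar\ell}=M_i$ if $x_i$ is universal, and by the winning strategy otherwise. Then probe fillers until time $T$. The only failed tests are the signals of the unchosen literals, so the loss is $\Theta$.

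For the second statement, take any policy. Let $D_i$ be its expected loss from the variable test and signal tests of $x_i$, given the first $i-1$ observations. These observations determine $S_i$. We always have $D_i\ge M_i$:

- If $L_{i-1}<b_i$, then $M_i=0$.
- If $L_{i-1}\ge b_i$ and $S_i$ has no literal of $x_i$, then $D_i\ge\mu\ge M_i+\mu/2$.
- If $S_i$ has a literal $\ell$ of $x_i$, then either $x_i$ is existential and $M_i=0$, or $D_i\ge P_{\bar\ell}\ge M_i$.

So the loss minus $\Theta$ is a sum of nonnegative terms, namely the $\mathbb E[D_i-M_i]$ and the losses from the clause tests.

Let $y$ choose a literal $y_i$ for each universal variable. Consider the sequence of $v$ observations that has $b_{t(y_i)}$ in position $i-1$ for each universal $x_i$, and $\top$ elsewhere. By (2), it has probability at least $\nu^u(1-\delta)/2$. All its entries exceed $b_{v+m}$. The order of the signal times ensures that $L_{i-1}=b_{t(y_i)}$ for each universal $x_i$.

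Each of the following events along such a sequence would make the loss at least $\Theta+\Gamma$.

1. Some $S_i$ has no literal of $x_i$. Then $D_i-M_i\ge\mu/2$.
2. Some $S_i$ contains $\bar y_i$. Then $D_i-M_i\ge1-\delta-\mu/2\ge\mu/2$.
3. $S_v$ contains the negations of all the literals of a clause $C_c$. Then its test fails, and $L_{v+c}=b_{v+c}$ has conditional probability at least $\mu(1-\delta)$.

If the loss is below $\Theta+\Gamma$, none of these occurs for any $y$. Since $|S_i|=i$, the $i$th probe is then a literal of $x_i$. It equals $y_i$ when $x_i$ is universal, and the resulting assignment satisfies every clause. When $x_i$ is existential, the first $i-1$ observations depend only on the earlier entries of $y$. The probes therefore form a winning strategy. $\square$

Both $\mathbb E\,\tau$ and $\Theta$ can be computed to polynomially many bits from the distributions of the running minima. Apply Lemma 4.1 with $\kappa=\Gamma/8$, and choose $B$ within $\Gamma/8$ of $\mathbb E\,\tau+\Theta+\Gamma/2$. Then $\mathrm{OPT}\le B$ exactly when the formula is true. Thus $\mathrm{PROBE}(\epsilon,\delta)$ is PSPACE-hard for $\delta>0$.

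## 5 Conclusion

We classified the complexity of optimal probing on parallel edges for all fixed values of the two error parameters. Under standard assumptions, the guarantee of Bhaskara et al. [2020] cannot be improved to an exact algorithm or an FPTAS. When both parameters are positive, as they are in that guarantee, it cannot be improved to an EPTAS either.

Our results do not exclude an approximation scheme whose exponent depends on the accuracy. The construction in Section 4 also relies on the exact value of $\delta$, and we do not know whether Theorem 2.2 extends to $\epsilon=0$.

## Broader Impact

These are worst-case results on constructed instances. They support the use of approximate probing policies in routing systems, and say nothing against the performance of such policies on real traffic.

## A Omitted Proofs

### A.1 Proofs of Theorems 2.1 and 2.2

**The easy case.** Let $\epsilon=\delta=0$, let $\ell_j$ be the least possible value of $X_j$, and let $X^*=\min_jX_j$. A successful policy must end with $L=X^*$, and must have probed every $j$ with $\ell_j\le X^*$. Probing in increasing order of $\ell_j$ stops after exactly these edges. Hence $\mathrm{OPT}=\sum_j\prod_i\Pr[X_i\ge\ell_j]$.

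**Membership in PSPACE.** The optimal remaining cost $W(S,L)$ is 0 if the risk is at most $\delta$. Otherwise,

$$W(S,L)=1+\min_{j\notin S}\mathbb E\,W\big(S\cup\{j\},\min(L,X_j)\big).$$

The recursion has depth at most $n$. If $d$ is a common denominator of the input probabilities, all its values are multiples of $d^{-n}$ in $[0,n]$. It can therefore be evaluated in polynomial space. Together with Sections 3 and 4, this proves PSPACE-completeness.

**The first probe.** Given a closed quantified formula $\psi$, put

$$\exists x_1\,\big[(x_1\wedge\psi)\vee(\neg x_1\wedge\neg\psi)\big]$$

into prenex 3CNF, keeping $x_1$ outermost. This formula is true, and every winning strategy sets $x_1$ to the truth value of $\psi$.

In Section 3, an optimal policy for this formula attains all the targets and so makes no extra probes. By Lemma 3.5, its first probe is the anchor of the literal of $x_1$ that a winning strategy rejects. In Section 4, an optimal policy has loss at most $\Theta+2\kappa<\Theta+\Gamma$. By Lemma 4.2, its first probe is the literal that a winning strategy chooses. In both cases the first probe decides $\psi$. This completes Theorem 2.1.

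**Relaxing $\delta$.** By Claim 1, the same policies succeed with $(\epsilon,\delta)$ and with $(\epsilon,\delta')$ on the instances of Section 3. A policy as in Theorem 2.2 would be optimal on these instances, and its first probe would decide $\psi$. $\square$

### A.2 Proof of Theorem 2.3

**No FPTAS for $\delta>0$.** Apply Section 4 to a 3SAT formula, so that $u=0$. The values of OPT in the satisfiable and unsatisfiable cases are separated by at least $3\Gamma/4=\Omega(n^{-2})$. Since $\mathrm{OPT}\le n$, approximating it within a factor $1+cn^{-3}$ is NP-hard, for some $c>0$ depending on $\delta$.

**No FPTAS for $\delta=0$ and $\epsilon>0$.** Take a digraph on $[n]$. For $i<j$, let

$$c_{ji}=\mathbf 1[j\to i\text{ is an arc}]-\mathbf 1[i\to j\text{ is an arc}].$$

For any order of the vertices, $\sum_{i<j}c_{ji}\mathbf 1[j\text{ precedes }i]$ is its number of forward arcs, minus the number of arcs $i\to j$ with $i<j$.

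Since $\delta=0$, any $\theta<1$ is allowed in Section 3. Apply Lemma 3.2 with $\sigma_i=\theta=1-1/(10n^3)$ for all $i$, and $\xi=1/(50n^5)$. On this flat instance every level is 0 or $n$, so a focused policy is just an order. If $j$ precedes $i$, then $\theta^n\le\omega_{ji}\le1$. Otherwise $\omega_{ji}=0$.

It follows that $(2/\xi)(V'([n])-\mathrm{OPT})$ is within $1/5$ of the maximum of the integer-valued sum above. An estimate of OPT with additive error at most $\xi/8$ thus determines the maximum number of forward arcs. A $(1+1/(400n^6))$-approximation provides such an estimate.

**No EPTAS for $\epsilon,\delta>0$.** Take integers $z_1,\dots,z_N$ and $k\ge2$. We may assume $N\ge2k+1$, since otherwise exhaustive search is fixed-parameter tractable. Create an edge for each integer and one more edge $*$ with $z_*=0$, so that $n=N+1$.

Let $g$ have support $\epsilon/3,\ 2\epsilon/3,\ 4\epsilon/3,\ 5\epsilon/3$, with respective masses

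$$F_k,\qquad F_{k+1}-F_k,\qquad\frac{1-F_{k+1}}k,\qquad(1-F_{k+1})\Big(1-\frac1k\Big).$$

The tie values are $b_k=4\epsilon/3$ and $b_{k+1}=5\epsilon/3$, and Lemma 4.1 applies with $\beta=\mu$. With $M=1+\sum_j|z_j|$, use the tests

$$\sum_{j\in S_k}z_j-M\,\mathbf 1[*\in S_k]\ge0,\qquad-\sum_{j\in S_{k+1}}z_j+M\,\mathbf 1[*\in S_{k+1}]\ge M.$$

Both tests pass exactly when the first $k$ probes are integers that sum to zero and the next probe is $*$. If such integers exist, some policy has loss 0.

Otherwise, consider the history in which every observation is $b_{k+1}$. One of the tests fails along it. If the first fails, the policy loses when it observes $b_{k+1}$ exactly $k-1$ times and then $b_k$. If the second fails, it loses when its first $k+1$ observations all equal $b_{k+1}$. Since $(1-F_{k+1})^{k+1}\ge1-\delta$ and $(1-1/k)^{k+1}\ge1/8$, the loss is at least $(1-\delta)/(8k)$.

Take $\kappa=(1-\delta)/(32k)$ in Lemma 4.1. Since $\mathrm{OPT}\le k+2$, a $(1+c/k^2)$-approximation separates the two cases, for some $c>0$ depending on $\delta$. An EPTAS would therefore solve the W[1]-hard problem in fixed-parameter time. $\square$
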